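# Perturbed Algorithms for Variational Inclusions under Graph Convergence: Necessary and Sufficient Conditions and the Exact Limiting Error

Claude

*Autonomous unpublished manuscript*

We study iterative methods for the inclusion $0\in F(u)+T(u)$ in a Hilbert space, where $F$ is continuous and monotone and the maximal monotone operator $T$ is known only through a graph-convergent sequence, with no rate of convergence. Call a deterministic method consistent if it converges weakly to the solution whenever its data are eventually a fixed strongly monotone operator. We prove that some consistent method converges strongly for all approximating sequences if and only if the solution is unique and $F$ satisfies Browder's condition (S) at that point. Boundedness and weak convergence are characterized as well. For a nonempty bounded solution set, we compute the least possible worst-case limiting error. A single algorithm achieves all of this, even with vanishing nonsummable errors.

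## 1. INTRODUCTION

In [1], Adly extended the perturbed algorithm of Hassouni and Moudafi [10] to inclusions of the form $0\in(A-B)(u)+T(S(u))$. Writing $A=f\circ S$, $B=h\circ S$ and $F:=f-h$, he reduced them to the problem

$$\mathrm{VI}(T,F)\qquad\text{find }\bar u\in H\text{ such that }0\in F(\bar u)+T(\bar u).$$

Except in Corollary 5.5, our standing assumptions are:

(i) $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$;

(ii) $T$ and its approximations $T_n$ are maximal monotone operators on $H$;

(iii) $F:H\to H$ is continuous and monotone.

The solution set is denoted by $Z$. Adly's convergence theorem [1, Theorem 3.4] concerns the scheme

$$u_{n+1}=(I+\lambda T_n)^{-1}(u_n-\lambda Fu_n)+e_n,$$

where $T_n$ graph-converges to $T$ and $e_n\to0$. It gives strong convergence when $f$ is $\kappa$-Lipschitz and $\alpha$-strongly monotone, $h$ is $\gamma$-Lipschitz, and

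$$\theta:=\sqrt{1-2\alpha\lambda+\lambda^2\kappa^2}+\lambda\gamma<1.\tag{1.1}$$

Condition (1.1) appears only in his proof. It forces $\gamma<\alpha$ and makes $F$ strongly monotone. The strength of the theorem is that no rate is asked of $T_n$ or $e_n$.

We have two goals. The first is to replace these hypotheses by a condition that is necessary and sufficient, whatever algorithm is used. The second is to determine what can still be achieved when that condition fails.

Say that a sequence $(x_k)$ is *flat at* $x$ if

$$x_k\rightharpoonup x\quad\text{and}\quad\langle Fx_k-Fx,\,x_k-x\rangle\to0.$$

For $Z\ne\emptyset$, put

$$\varrho(Z):=\sup\Big\{\limsup_k d(x_k,Z)\ \Big|\ (x_k)\text{ is flat at some point of }Z\Big\}\in[0,+\infty].$$

Thus $\varrho(\{\bar u\})=0$ means that every sequence flat at $\bar u$ converges strongly. This is Browder's condition (S) [7], required at one point only.

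Our main result, Theorem 5.3, concerns deterministic methods that are consistent in the sense of Definition 5.1. Such a method can have the property on the left for every graph-convergent sequence exactly when the condition on the right holds.

| Output of the method | Necessary and sufficient condition |
|---|---|
| bounded | $Z$ nonempty and bounded, $\varrho(Z)<+\infty$ |
| weakly convergent | $Z$ a singleton, $\varrho(Z)<+\infty$ |
| strongly convergent | $Z$ a singleton, $\varrho(Z)=0$ |

For nonempty bounded $Z$, the least possible worst-case value of $\limsup d(u_n,Z)$ is exactly $\varrho(Z)$. Adly's own scheme attains this value if $F$ is $\beta$-cocoercive, $\lambda<2\beta$ and $Z$ is compact. It can fail to converge weakly when $0<\varrho(Z)<+\infty$, so we also give a restarted algorithm that covers every case. The results are asymptotic, and $F$ itself is not perturbed.

Some examples show the range of the criterion.

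(i) If $\dim H<\infty$, then $\varrho(Z)=0$. Uniqueness of the solution is then the only requirement.

(ii) Suppose that $F=f-h$ is monotone, $f$ is strongly monotone, and $h$ maps bounded sets to relatively compact sets. Along a flat sequence $\langle hx_k-hx,x_k-x\rangle\to0$, so (S) holds everywhere. No Lipschitz condition is needed.

(iii) Let $\Omega$ be a bounded connected Lipschitz domain and $H=H^1(\Omega)$. Let $\langle Fu,v\rangle=\int\nabla u\cdot\nabla v-\int gv$, where $g\in L^2(\Omega)$ and $\int g<0$, and let $T$ be the normal cone of $\{u\ge0\}$. This semicoercive problem has a unique solution and falls under (ii), with $f=I$ and $\gamma=\alpha=1$. Adly's scheme therefore converges strongly for $0<\lambda<2$, although (1.1) fails.

(iv) Let $F$ be affine with linear part $\Lambda$, and let $Z$ be nonempty and bounded. By Weyl's criterion, $\varrho(Z)=+\infty$ if $0$ is in the essential spectrum of $\Lambda+\Lambda^*$, and $\varrho(Z)=0$ otherwise. In infinite dimension, a skew-adjoint $\Lambda$ thus allows every consistent method to be made unbounded, even when $T=I$.

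(v) Let $\dim H=\infty$, $T=I$ and $F=I-P_{\mathbb B}$, where $P_{\mathbb B}$ is the projection onto the unit ball. Then $Z=\{0\}$ and $\varrho(Z)=1$.

Earlier results without a contraction typically measure perturbations in norm. Lemaire [14] requires the perturbed maps to converge fast enough, and Combettes [8] requires summable errors. Nonsummable errors have recently been treated by Le, Mordukhovich and Théra [13] and by Lauga and Vaiter [12]. Example (iv) with $F=0$ and $T=I$ shows that graph convergence poses a different question, since that problem is insensitive to vanishing errors.

Several ideas below are classical. Conditions of type (S) are a standard route to strong convergence of approximate solutions; see [7, 17], and [3] for splitting methods. Petryshyn's equivalence between approximation solvability and A-properness [18] is a model for our criterion. The argument of Lemma 5.2 is that of Bakushinskii [4] for ill-posed problems. To our knowledge, the necessity of (S) for each given $T$, the formula for the optimal error, and the convergence of the schemes under these minimal conditions are new.

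Section 2 collects the tools. Section 3 describes the solutions of perturbed problems and analyzes three perturbed algorithms. The restarted algorithm occupies Section 4, and Section 5 shows that no consistent method does better.

## 2. PRELIMINARIES AND NOTATIONS

Operators are identified with their graphs, and $J^T_\lambda:=(I+\lambda T)^{-1}$. We use the following facts (see [5, 6]).

**(P1)** The operators $F$ and $F+T$ are maximal monotone, and $Z$ is closed and convex. If $T$ is strongly monotone, $Z$ is a singleton.

**(P2)** A monotone operator $M$ is maximal if and only if $I+tM$ is onto for some $t>0$. In that case $t\mapsto J^M_tx$ is continuous on $]0,+\infty[$. The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps $H\to H$. Among them, the resolvents of subdifferentials of proper lower semicontinuous convex functions are exactly the gradients of convex functions [16].

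**(P3)** We write $T_n\xrightarrow{G}T$ if every point of $T$ is a strong limit of points of $T_n$. This is equivalent to $J_\lambda^{T_n}\to J^T_\lambda$ pointwise, for one or for all $\lambda>0$ [2, Proposition 3.60]. It is preserved by passing to indices $n_k\to\infty$, and by translating the graphs by vectors that tend to $0$.

**Lemma 2.1.** *For each $x\in H$ there is $s>0$ such that*

$$s|Fy-Fx|\le\langle Fy-Fx,y-x\rangle+|y-x|+s\qquad\forall y\in H.$$

*Proof.* Choose $s$ such that $|F(x+w)-Fx|\le1$ for $|w|\le s$. For such $w$, the inequality $\langle Fy-F(x+w),y-x-w\rangle\ge0$ gives

$$\langle Fy-Fx,w\rangle\le\langle Fy-Fx,y-x\rangle+|y-x|+s.$$

Take the supremum over $w$. ∎

The next lemma turns information on one sphere into a global inequality. It is what allows us to avoid assuming that the iterates are bounded.

**Lemma 2.2.** *Let $M$ be maximal monotone, $\bar z\in H$ and $R,c>0$. Suppose that*

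(i) *$M$ contains a pair $(w^0,v^0)$ with $|w^0-\bar z|<R$ and $|v^0|\le c$;*

(ii) *$M$ contains no pair $(w,v)$ with $|w-\bar z|=R$ and $|v|\le2c$.*

*Then*

$$\langle v,w-\bar z\rangle\ge c|w-\bar z|-R(|v|+c)\qquad\forall(w,v)\in M.$$

*Proof.* Fix $p$ with $|p|\le c$. For $t>0$ put $w_t:=J_t^{M-p}w^0$ and $p_t:=p-(w_t-w^0)/t$, so that $(w_t,p_t)\in M$. Monotonicity gives $\langle p_t-v^0,p-p_t\rangle\ge0$. Hence $p_t$ lies in the ball with diameter $[v^0,p]$, and $|p_t|\le2c$.

It follows that $|w_t-w^0|\le3ct$, so $w_t\to w^0$ as $t\to0$. By (ii) and continuity in $t$, we have $|w_t-\bar z|<R$ for all $t>0$. In particular $p_t\to p$ as $t\to\infty$.

For $(w,v)\in M$, monotonicity yields

$$\langle v-p_t,w-\bar z\rangle\ge\langle v-p_t,w_t-\bar z\rangle\ge-R|v-p_t|.$$

Let $t\to\infty$ and take the supremum over $p$. ∎

## 3. A STABILITY RESULT FOR VARIATIONAL INCLUSIONS

A sequence $(x_k)$ is called *admissible* if there are operators $T_k\xrightarrow{G}T$ such that $x_k$ solves $\mathrm{VI}(T_k,F)$ for every $k$. Subsequences of admissible sequences are admissible. To construct such sequences, we modify $T$ in a subspace of dimension at most two.

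**Lemma 3.1.** *Let $x\in Z$ and $p:=x-Fx$. Let $\xi,\zeta$ be orthogonal vectors, and let $P$ be the orthogonal projection onto their span. There is a maximal monotone operator $T'$ containing $(x+\xi,\,-Fx+\zeta)$ such that*

$$|J_1^{T'}z-J_1^Tz|\le2|P(z-p)|+|P(J_1^Tz-x)|\qquad\forall z\in H.$$

*If $T$ is a subdifferential, so is $T'$.*

*Proof.* Write $J:=J^T_1$, so that $Jp=x$. Let $Q:=I-P$, and let $\Pi$ be the orthogonal projection onto $\mathbb R\xi$. Define

$$J'(p+z):=x+Q\big(J(p+Qz)-x\big)+\Pi z.$$

Up to translations, $J'$ is the orthogonal sum of a firmly nonexpansive map on the range of $Q$ and a projection on the range of $P$. It is therefore firmly nonexpansive, and $J'=J_1^{T'}$ for a maximal monotone $T'$.

Since $J'(p+\xi+\zeta)=x+\xi$, the operator $T'$ contains the stated pair. The estimate follows from

$$J'(p+z)-J(p+z)=Q\big(J(p+Qz)-J(p+z)\big)-P\big(J(p+z)-x\big)+\Pi z.$$

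Finally, if $J=\nabla\psi$ with $\psi$ convex, then $z\mapsto J'(p+z)$ is the gradient of the convex function $\psi(p+Qz)+\langle Px,z\rangle+\frac12|\Pi z|^2$. Now apply (P2). ∎

**Theorem 3.2.** *Let $x_k\rightharpoonup x$.*

(i) *If $(x_k)$ is admissible, then $x\in Z$ and $(x_k)$ is flat at $x$.*

(ii) *If $x\in Z$ and $(x_k)$ is flat at $x$, then some subsequence is admissible. If $T$ is a subdifferential, the corresponding $T_k$ can be taken to be subdifferentials.*

*Proof.* (i) Let $(a,b)\in T$, and choose $(a_k,b_k)\in T_k$ converging to it. Since $-Fx_k\in T_kx_k$, we have $\langle Fx_k+b_k,x_k-a_k\rangle\le0$. Hence

$$0\le\langle Fx_k-Fa,x_k-a\rangle\le-\langle Fa+b_k,x_k-a_k\rangle+|Fx_k-Fa|\,|a_k-a|.\tag{3.1}$$

Together with Lemma 2.1 at the point $a$, this shows that $(Fx_k)$ is bounded. Passing to the limit in (3.1) gives $\langle Fa+b,x-a\rangle\le0$. Since $F+T$ is maximal monotone, $x\in Z$. Now (3.1) with $(a,b)=(x,-Fx)$ shows that $(x_k)$ is flat at $x$.

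(ii) By Lemma 2.1, $(Fx_k)$ is bounded. Let $b$ be one of its weak cluster points. Flatness and $\langle Fx_k-Fa,x_k-a\rangle\ge0$ give $\langle b-Fa,x-a\rangle\ge0$ for all $a$, so $b=Fx$. Thus $\xi_k^0:=x_k-x$ and $\zeta^0_k:=Fx-Fx_k$ are weakly null, and $\langle\xi^0_k,\zeta^0_k\rangle\to0$.

Pass to a subsequence along which both norms converge. Replace by $0$ each of the two sequences whose norms tend to $0$. If neither does, subtract from $\zeta_k^0$ its component along $\xi_k^0$. After dropping finitely many terms, we obtain weakly null sequences $\xi_k\perp\zeta_k$ with

$$\xi_k-\xi_k^0\to0,\qquad\zeta_k-\zeta^0_k\to0,$$

each of which is identically zero or bounded away from zero in norm. The projections $P_k$ onto $\operatorname{span}\{\xi_k,\zeta_k\}$ therefore tend to $0$ pointwise.

Apply Lemma 3.1 to $\xi_k,\zeta_k$, and translate the resulting graph by $(\xi_k^0-\xi_k,\zeta_k^0-\zeta_k)$. This gives an operator $T_k$ containing $(x_k,-Fx_k)$. A translation by $(a,b)$ changes the resolvent of index $1$ by at most $|a|+|a+b|$. Hence there are numbers $\delta_k\to0$ such that

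$$|J_1^{T_k}z-J_1^Tz|\le2|P_kz|+|P_kJ_1^Tz|+\delta_k\qquad\forall z\in H.\tag{3.2}$$

By (P3), $T_k\xrightarrow{G}T$. ∎

**Corollary 3.3.** *Let $Z\neq\emptyset$.*

(i) *Every bounded admissible sequence satisfies $\limsup d(x_k,Z)\le\varrho(Z)$.*

(ii) *If $Z$ is bounded and $\varrho(Z)<+\infty$, every admissible sequence is bounded.*

(iii) *If $\varrho(Z)=+\infty$, some admissible sequence satisfies $d(x_k,Z)\to+\infty$.*

*Proof.* (i) Apply Theorem 3.2(i) to weakly convergent subsequences.

(ii) Let $x_k$ solve $\mathrm{VI}(T_k,F)$ with $T_k\xrightarrow{G}T$, and put $M_k:=F+T_k$. Fix $\bar z\in Z$ and $R>\varrho(Z)+\operatorname{diam}Z$.

There is $c>0$ such that $M_k$ satisfies hypothesis (ii) of Lemma 2.2 for large $k$. Otherwise we could find $k_j\to\infty$ and $(w_j,v_j)\in M_{k_j}$ with $|w_j-\bar z|=R$ and $v_j\to0$. The operators $T_{k_j}-v_j$ would make $(w_j)$ admissible, contradicting (i).

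Hypothesis (i) of Lemma 2.2 also holds for large $k$, because $(\bar z,-F\bar z)$ is a limit of points of $T_k$ and $F$ is continuous. Applied to $(x_k,0)\in M_k$, the lemma gives $|x_k-\bar z|\le R$.

(iii) For each $j$, choose a sequence that is flat at a point of $Z$ and whose terms are at distance at least $j$ from $Z$. The proof of Theorem 3.2(ii) provides points $x^j_k$ and operators $T^j_k$ that satisfy (3.2) with some $P^j_k$ and $\delta^j_k$.

The ranges of all the $P^j_k$ lie in a separable closed subspace $E$. Let $(q_i)$ be dense in $E$. Choose $k(j)$ such that $\delta^j_{k(j)}\le1/j$ and $|P^j_{k(j)}q_i|\le1/j$ for $i\le j$. Then $P^j_{k(j)}\to0$ pointwise on $H$, and (3.2) shows that $(x^j_{k(j)})_j$ is admissible. ∎

### 3.1. Three Perturbed Iterative Algorithms

Fix $\lambda>0$, and put

$$G_nx:=x-J^{T_n}_\lambda(x-\lambda Fx),\qquad Gx:=x-J^{T}_\lambda(x-\lambda Fx).$$

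By the definition of the resolvent,

$$\big(x-G_nx,\ \lambda^{-1}G_nx-Fx\big)\in T_n.\tag{3.3}$$

Translating the graphs, we deduce the following when $T_n\xrightarrow{G}T$:

$$\text{if }n_k\to\infty\text{ and }G_{n_k}x_k\to0,\text{ then }(x_k)\text{ is admissible.}\tag{3.4}$$

Given $u_0\in H$, let $y_n:=J_\lambda^{T_n}(u_n-\lambda Fu_n)$ and consider the schemes

$$\begin{aligned}
(\mathcal A_1)\qquad&u_{n+1}=y_n+e_n,\\
(\mathcal A_2)\qquad&u_{n+1}=y_n-\lambda(Fy_n-Fu_n)+e_n,\\
(\mathcal A_3)\qquad&u_{n+1}=y_n-\lambda(Fu_{n+1}-Fu_n)+e_n.
\end{aligned}$$

These are Adly's scheme and perturbed forms of the methods of Tseng [20] and of Douglas and Rachford [15]. Each is used under its own condition:

- for $(\mathcal A_1)$, $F$ is $\beta$-cocoercive, that is, $\langle Fx-Fy,x-y\rangle\ge\beta|Fx-Fy|^2$, and $\lambda<2\beta$;
- for $(\mathcal A_2)$, $F$ is $L$-Lipschitz and $\lambda L<1$;
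- for $(\mathcal A_3)$, there is no further condition.

Let $\Psi:=I$ for the first two schemes and $\Psi:=I+\lambda F$ for the third. In all cases $\Psi$ is a homeomorphism of $H$ with nonexpansive inverse. Put

$$z_n:=\Psi u_n,\qquad z_n^+:=z_{n+1}-e_n,\qquad g_n:=G_nu_n.$$

The following common description is in the spirit of [9, 19].

**Lemma 3.4.** *Let $T_n\xrightarrow{G}T$. For each scheme there are $\nu>0$, maximal monotone operators $M_n$ and pairs $(w_n,v_n)\in M_n$ with the following properties.*

(i) *We have $z_n^+=z_n-v_n$, $\ \frac\nu2|g_n|\le|v_n|\le2|g_n|$ and $|z_n^+-w_n|\le|g_n|$. Moreover,*

$$|z_n^+-q|^2+\nu|g_n|^2+2\langle v_n,w_n-q\rangle\le|z_n-q|^2\qquad\forall q\in H.\tag{3.5}$$

(ii) *For $x\in Z$, the pair $(\Psi x,0)$ is a limit of points of $M_n$. It belongs to $M_n$ if $T_n=T$.*

(iii) *For $(w,v)\in M_n$, there is $x\in H$ with $|G_nx|\le|v|$ and $|w-\Psi x|\le|v|$.*

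*In particular, if $Z\ne\emptyset$, and $T_n=T$ and $e_n=0$ for large $n$, then $(u_n)$ is bounded and $Gu_n\to0$.*

*Proof.* Let $\Delta$ denote differences between two points. By (3.3),

$$\langle\Delta G_n-\lambda\Delta F,\ \Delta x-\Delta G_n\rangle\ge0.\tag{3.6}$$

For $(\mathcal A_1)$, put $\tau:=1-\lambda/(4\beta)\in\,]\frac12,1[$. From (3.6) and cocoercivity we get $\langle\Delta G_n,\Delta x\rangle\ge\tau|\Delta G_n|^2$. Hence

$$M_n:=\{(x-\tau G_nx,\,G_nx)\mid x\in H\}$$

is monotone. It is maximal because $I+\tau M_n$ is onto. Take $w_n:=u_n-\tau g_n$, $v_n:=g_n$ and $\nu:=2\tau-1$.

For $(\mathcal A_2)$, take $M_n:=\lambda(F+T_n)$, $w_n:=y_n$, $v_n:=g_n-\lambda(Fu_n-Fy_n)$ and $\nu:=1-\lambda^2L^2$.

For $(\mathcal A_3)$, (3.6) gives $\langle\Delta G_n,\Delta\Psi-\Delta G_n\rangle\ge\lambda\langle\Delta F,\Delta x\rangle\ge0$. Hence

$$M_n:=\{(\Psi x-G_nx,\,G_nx)\mid x\in H\}$$

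is monotone. It is maximal because $I+M_n$ is onto. Take $w_n:=z_n-g_n$, $v_n:=g_n$ and $\nu:=1$.

In each case the first three relations in (i) are immediate, and $|z_n-w_n|^2-|z_n^+-w_n|^2\ge\nu|g_n|^2$. Then (3.5) follows from the identity

$$|z_n^+-q|^2=|z_n-q|^2-2\langle v_n,w_n-q\rangle+|z_n^+-w_n|^2-|z_n-w_n|^2.$$

For the first and third schemes, (ii) holds because $G_nx\to Gx=0$, and (iii) holds by definition. For the second, (ii) follows from graph convergence and the continuity of $F$. To get (iii), take $x=w$ and note that $w=J_\lambda^{T_n}(w-\lambda Fw+v)$.

For the last assertion, take $q=\Psi x$ with $x\in Z$ in (3.5). For large $n$ this gives $|z_{n+1}-q|^2+\nu|g_n|^2\le|z_n-q|^2$. ∎

**Theorem 3.5.** *Suppose that*

(i) *$T_n\xrightarrow{G}T$;*

(ii) *$e_n\to0$;*

(iii) *$Z$ is nonempty and compact.*

*Then $(\mathcal A_1)$ and $(\mathcal A_2)$, under their respective conditions, satisfy*

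$$\limsup_nd(u_n,Z)\le\varrho(Z).$$

*If $\varrho(Z)=0$, then $d(u_n,Z)\to0$ for $(\mathcal A_3)$ as well. In particular, if $Z=\{\bar u\}$ and $F$ satisfies (S) at $\bar u$, each of the three schemes converges strongly to $\bar u$.*

*Proof.* We may assume that $\varrho(Z)<+\infty$. The set $C:=\Psi(Z)$ is compact. Let $\varrho^*$ be the supremum of $\limsup_k d(\Psi x_k,C)$ over all bounded sequences $(x_k)$ such that $G_{n_k}x_k\to0$ for some $n_k\to\infty$.

By (3.4) and Corollary 3.3(i), $\varrho^*\le\varrho(Z)$ when $\Psi=I$. For $(\mathcal A_3)$ with $\varrho(Z)=0$, the compactness of $Z$ and the continuity of $\Psi$ give $\varrho^*=0$. Since $d(u_n,Z)\le d_n:=d(z_n,C)$, it suffices to prove that $\limsup d_n\le\varrho^*$.

*Step 1: the iterates are bounded.* Fix $\bar z\in C$ and $R>\varrho^*+\operatorname{diam}C$. There is $c>0$ such that, for large $n$, $M_n$ contains no pair with $|w-\bar z|=R$ and $|v|\le2c$. Otherwise Lemma 3.4(iii) would produce a bounded sequence contradicting the definition of $\varrho^*$.

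By Lemma 3.4(ii), Lemma 2.2 applies to $M_n$ for large $n$. With $D_n:=|z_n^+-\bar z|$, it gives

$$\langle v_n,w_n-\bar z\rangle\ge cD_n-(c+2R)|g_n|-Rc.$$

Insert this in (3.5) and complete the square in $|g_n|$:

$$D_n^2+2cD_n\le|z_n-\bar z|^2+K,\qquad K:=2Rc+(c+2R)^2/\nu.$$

If $D_n\ge K/c+c$, it follows that $D_n+c/2\le|z_n-\bar z|$. Since $|e_n|\le c/2$ for large $n$, we obtain for such $n$

$$|z_{n+1}-\bar z|\le\max\{K/c+2c,\ |z_n-\bar z|\}.$$

Thus $(z_n)$ is bounded. By Lemma 3.4(i), so are $(v_n)$, $(g_n)$ and $(w_n)$.

*Step 2: passage to the limit.* Lemma 3.4(ii) and monotonicity give $\liminf\langle v_n,w_n-q\rangle\ge0$ for each $q\in C$. These functions of $q$ are equi-Lipschitz and $C$ is compact, so the inequality holds uniformly on $C$. Taking for $q$ in (3.5) a point of $C$ nearest to $z_n$, we find

$$d_{n+1}^2\le d_n^2-\nu|g_n|^2+\sigma_n,\qquad\sigma_n\to0.$$

Let $r>\varrho^*$. By the definition of $\varrho^*$, there is $\eta>0$ such that, for large $n$, $d_n\ge r$ implies $|g_n|\ge\eta$.

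Given $\varepsilon>0$, we eventually have $\sigma_n\le\min\{\varepsilon,\nu\eta^2/2\}$. From then on, $d_n^2$ decreases by at least $\nu\eta^2/2$ whenever $d_n\ge r$, and $d_{n+1}^2\le r^2+\varepsilon$ whenever $d_n<r$. Hence $\limsup d_n^2\le r^2+\varepsilon$. Let $\varepsilon\to0$ and $r\to\varrho^*$. ∎

*Remark 3.1.* Under (1.1), $I-\lambda F$ is a $\theta$-contraction. Then $F$ is strongly monotone, and it is cocoercive with $\beta=\lambda/(1+\theta)>\lambda/2$. So Theorem 3.5 contains [1, Theorem 3.4].

*Remark 3.2.* A step of $(\mathcal A_3)$ requires only one resolvent of $T_n$ and finitely many values of $F$. Indeed, the residual of the equation $\Gamma u:=u+\lambda Fu-q=0$ can be included in $e_n$, and any positive tolerance is reached by the usual normalized iteration

$$x_{j+1}=x_j-\frac{\Gamma x_j}{j\,m_j},\qquad m_j:=\max\{1,|\Gamma x_j|\},\quad j\ge1.$$

To see this, let $u^*$ be the zero of $\Gamma$, and put $\pi_j:=\langle\Gamma x_j,x_j-u^*\rangle/m_j\ge0$. Then

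$$|x_{j+1}-u^*|^2\le|x_j-u^*|^2-2\pi_j/j+1/j^2.$$

So $(x_j)$ is bounded and $\pi_j\to0$ along a subsequence. Lemma 2.1 applied to $\Gamma$ shows that $m_j$ is bounded along this subsequence. There $|x_j-u^*|^2\le\pi_jm_j\to0$, and hence $\Gamma x_j\to0$.

## 4. A RESTARTED ITERATIVE ALGORITHM

When $Z$ is a singleton and $\varrho(Z)<+\infty$, Section 3 shows that all admissible sequences converge weakly. Adly's scheme need not do so.

**Example 4.1.** Take example (v) of the Introduction in $H=\ell^2$, with orthonormal basis $(b_k)_{k\ge0}$, $\lambda=1$ and $u_0=0$. Define $T_n$ by $J_1^{T_n}=\frac12(I+N_n)$, where $N_n$ is chosen in phases. Phase $k\ge1$ consists of

- $k$ steps with $N_n=\langle\cdot,b_k\rangle b_k$ and $e_n=b_k/(2k)$;
- one step with $N_n=\langle\cdot,b_k\rangle b_0$ and $e_n=0$.

Since $N_n\to0$ pointwise, $T_n\xrightarrow{G}I$. The iterates of $(\mathcal A_1)$ stay in the unit ball. If phase $k$ starts at $u$, its last two iterates are

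$$2^{-k}u+\tfrac12b_k\qquad\text{and}\qquad2^{-k-1}u+\tfrac14(b_k+b_0).$$

Thus both $0$ and $b_0/4$ are weak cluster points.

The remedy is to restart and to keep the point with the smallest residual. Choose one of the three schemes whose condition is satisfied; $(\mathcal A_3)$ is always available.

$(\mathcal R)$ *For $m=1,2,\dots$, start from $u_0$ and perform $m$ steps of the scheme, using the next $m$ operators $T_n$. Among the $m$ points at which these steps start, let $\hat u_m$ be the first one with the smallest residual $|u_n-y_n|$.*

The output at any time is the most recent $\hat u_m$.

**Theorem 4.2.** *Suppose that $Z\ne\emptyset$, $T_n\xrightarrow{G}T$ and $e_n\to0$. Then $(\hat u_m)$ is admissible. If in addition $Z$ is bounded and $\varrho(Z)<+\infty$, then $(\hat u_m)$ is bounded, its weak cluster points lie in $Z$, and*

$$\limsup_md(\hat u_m,Z)\le\varrho(Z).$$

*Proof.* Let $(u_j^*)$ be the sequence generated from $u_0$ with the operator $T$ and no errors. By Lemma 3.4, $Gu^*_j\to0$.

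Resolvents are nonexpansive, so $J_\lambda^{T_n}p_n\to J^T_\lambda p$ whenever $p_n\to p$. Also, $F$ and $\Psi^{-1}$ are continuous. By induction on $j$, the $j$th iterate of cycle $m$ therefore tends to $u_j^*$ as $m\to\infty$, and its residual tends to $|Gu_j^*|$.

The upper limit of the residuals of $\hat u_m$ is thus at most $|Gu^*_j|$ for every $j$, so it is $0$. By (3.4), $(\hat u_m)$ is admissible. The remaining assertions follow from Theorem 3.2(i) and Corollary 3.3. ∎

*Remark 4.1.* The proof is unchanged if the residuals used for the selection are computed with errors that tend to $0$.

## 5. SENSITIVITY ANALYSIS FOR ARBITRARY METHODS

We now allow an algorithm complete knowledge of $F$ and of each operator it has received, and we put no restriction on its computations.

**Definition 5.1.** Let $F$ be fixed. A *method* is a sequence of maps $(T_0,\dots,T_n)\mapsto u_n\in H$. It is *consistent* if, whenever $T_n=T'$ for all large $n$ and $T'$ is maximal monotone and strongly monotone, $u_n$ converges weakly to the solution of $\mathrm{VI}(T',F)$.

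Some requirement of this kind is unavoidable, since a constant method solves one problem perfectly.

**Lemma 5.1.** *With $e_n=0$ and any starting point, the schemes $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ and $(\mathcal R)$ are consistent under their respective conditions.*

*Proof.* Apply the last assertion of Lemma 3.4 with $T'$ in place of $T$. For the first three schemes it shows that the output is bounded and has residuals tending to $0$. The same holds for $(\mathcal R)$, because its late cycles are initial segments of the exact sequence for $T'$. By (3.4) and Theorem 3.2(i), every weak cluster point is the unique solution of $\mathrm{VI}(T',F)$. ∎

**Lemma 5.2.** *Consider a consistent method. Let $(x_k)$ be admissible, and let $W_k$ be a weak neighborhood of $x_k$. There are a sequence $T_n\xrightarrow{G}T$ and indices $n_1<n_2<\cdots$ such that $u_{n_k}\in W_k$ for every $k$.*

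*Proof.* Let $x_k$ solve $\mathrm{VI}(T'_k,F)$, where $T'_k\xrightarrow{G}T$. Choose $\varepsilon_k>0$ with $\varepsilon_k(1+|x_k|)\to0$, and put

$$T^{(k)}:=T'_k+\varepsilon_k(I-x_k).$$

These operators are strongly monotone and graph-converge to $T$, and $x_k$ solves $\mathrm{VI}(T^{(k)},F)$.

Set $n_0:=-1$, and suppose that $T_n$ has been chosen for $n\le n_{k-1}$. If we continued with $T^{(k)}$ forever, consistency would give an index $n_k>n_{k-1}$ with $u_{n_k}\in W_k$. Put $T_n:=T^{(k)}$ for $n_{k-1}<n\le n_k$. Later choices do not affect $u_{n_k}$, and the resulting sequence graph-converges to $T$. ∎

We can now prove the main result.

**Theorem 5.3.** *Let $F$ be continuous and monotone, and let $T$ be maximal monotone. There is a consistent method whose output, for every sequence $T_n\xrightarrow{G}T$, is*

(a) *bounded, if and only if $Z$ is nonempty and bounded and $\varrho(Z)<+\infty$;*

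(b) *weakly convergent, if and only if $Z$ is a singleton and $\varrho(Z)<+\infty$;*

(c) *strongly convergent, if and only if $Z$ is a singleton and $\varrho(Z)=0$.*

*Moreover:*

(d) *if $Z$ is nonempty and bounded, then*

$$\min_{\text{consistent methods}}\ \sup_{T_n\xrightarrow{G}T}\ \limsup_{n\to\infty}d(u_n,Z)=\varrho(Z).$$

*Algorithm $(\mathcal R)$ has each of these properties whenever the stated condition holds, also in the presence of arbitrary errors $e_n\to0$. In (b) and (c) its limit is the solution.*

*If $T$ is a subdifferential, the theorem remains true when all operators, including those in Definition 5.1, are restricted to subdifferentials.*

*Proof.* The sufficiency statements and the upper bound in (d) follow from Theorem 4.2 and Lemma 5.1. For the converses, fix a consistent method.

(a) Suppose that the condition fails. Then there is an admissible sequence with $|x_k|\to\infty$:

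- If $Z=\emptyset$, let $x_k$ solve $\mathrm{VI}(T+I/k,F)$. By Theorem 3.2(i), it has no bounded subsequence.
- If $Z$ is unbounded, take $x_k\in Z$.
- If $Z$ is nonempty and $\varrho(Z)=+\infty$, use Corollary 3.3(iii).

Lemma 5.2 with the weakly open sets $W_k:=\{u\mid|u|>|x_k|-1\}$ produces an unbounded output.

(b) Weakly convergent sequences are bounded, so the condition in (a) holds. If $x\ne x'$ are two solutions, the sequence that alternates between them is admissible. Apply Lemma 5.2, alternating between the half-spaces

$$\{u\mid\langle u-x,x'-x\rangle<\tfrac13|x'-x|^2\}\quad\text{and}\quad\{u\mid\langle u-x,x'-x\rangle>\tfrac23|x'-x|^2\}.$$

The resulting output has no weak limit.

(c) By (b), $Z=\{\bar u\}$. Suppose that $\varrho(Z)>0$. Theorem 3.2(ii) gives $r>0$ and an admissible sequence $x_k\rightharpoonup\bar u$ with $|x_k-\bar u|\ge r$. Apply Lemma 5.2 with

$$W_k:=\{u\mid\langle u-\bar u,x_k-\bar u\rangle>r^2/2\}.$$

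If $(u_{n_k})$ converged strongly, we would have $\langle u_{n_k}-\bar u,x_k-\bar u\rangle\to0$, a contradiction.

(d) Let $(x_k)$ be flat at a point of $Z$. Pass to a subsequence along which $d(x_k,Z)$ tends to its upper limit $\ell$, and then to an admissible subsequence. Since $Z$ is convex, the sets

$$W_k:=\{u\mid d(u,Z)>d(x_k,Z)-1/k\}$$

are weakly open. Lemma 5.2 gives a sequence $T_n\xrightarrow{G}T$ for which $\limsup d(u_n,Z)\ge\ell$. Take the supremum over all flat sequences.

Finally, if $T$ is a subdifferential, then so are all the operators constructed here, in Theorem 3.2(ii), in Corollary 3.3(iii) and in Lemma 5.2. ∎

Combining Theorems 3.5 and 5.3 with Lemma 5.1 gives the sharp form of Adly's theorem.

**Corollary 5.4.** *Consider one of the schemes $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal A_3)$ under its condition on $F$ and $\lambda$, and fix $u_0$.*

(i) *The scheme converges strongly for all $T_n\xrightarrow{G}T$ and all $e_n\to0$ if and only if $\mathrm{VI}(T,F)$ has a unique solution and $F$ satisfies (S) at that point.*

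(ii) *If $Z$ is nonempty and compact, then for $(\mathcal A_1)$ and $(\mathcal A_2)$ the supremum of $\limsup d(u_n,Z)$ over these perturbations equals $\varrho(Z)$. No consistent method has a smaller value.*

The hypotheses of [1] bear on $F$ alone and yield uniqueness and convergence for every $T$. Our last result identifies the weakest such hypothesis on a continuous $F$, leaving aside the existence of a solution.

**Corollary 5.5.** *Let $F:H\to H$ be continuous but not necessarily monotone. The following are equivalent:*

(i) *$\mathrm{VI}(T,F)$ has at most one solution for every maximal monotone $T$, and some method converges strongly to that solution whenever it exists and $T_n\xrightarrow{G}T$;*

(ii) *$F$ is strictly monotone and satisfies (S) at every point.*

*Proof.* If (ii) holds, uniqueness is clear, and $(\mathcal A_3)$ converges by Theorem 3.5.

Assume (i). Suppose that $x\ne y$ and $\langle Fx-Fy,x-y\rangle\le0$. The set $\{(x,-Fx),(y,-Fy)\}$ is monotone, and any maximal monotone extension of it gives a problem with two solutions. So $F$ is strictly monotone, and by (P1) the method in (i) is consistent.

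For $x\in H$, let $T$ be the normal cone of $\{x\}$. Then $Z=\{x\}$, and Theorem 5.3(c) shows that $F$ satisfies (S) at $x$. ∎

## REFERENCES

1. S. Adly, Perturbed algorithms and sensitivity analysis for a general class of variational inclusions, *J. Math. Anal. Appl.* **201** (1996), 609–630.
2. H. Attouch, "Variational Convergence for Functions and Operators," Pitman, London, 1984.
3. H. Attouch, L. M. Briceño-Arias, and P. L. Combettes, A parallel splitting method for coupled monotone inclusions, *SIAM J. Control Optim.* **48** (2010), 3246–3270.
4. A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* **24** (1984), 181–182.
5. H. H. Bauschke and P. L. Combettes, "Convex Analysis and Monotone Operator Theory in Hilbert Spaces," 2nd ed., Springer, Cham, 2017.
6. H. Brezis, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert," North-Holland, Amsterdam, 1973.
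7. F. E. Browder, Nonlinear eigenvalue problems and Galerkin approximations, *Bull. Amer. Math. Soc.* **74** (1968), 651–656.
8. P. L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, *Optimization* **53** (2004), 475–504.
9. J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Programming* **55** (1992), 293–318.
10. A. Hassouni and A. Moudafi, A perturbed algorithm for variational inclusions, *J. Math. Anal. Appl.* **185** (1994), 706–712.
11. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
12. G. Lauga and S. Vaiter, Characterizations of inexact proximal operators, arXiv:2602.02022, 2026.
13. B. K. Le, B. S. Mordukhovich, and M. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536, 2026.
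14. B. Lemaire, Stability of the iteration method for non expansive mappings, *Serdica Math. J.* **22** (1996), 331–340.
15. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* **16** (1979), 964–979.
16. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.
17. U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* **3** (1969), 510–585.
18. W. V. Petryshyn, On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings, *Bull. Amer. Math. Soc.* **81** (1975), 223–312.
19. M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* **7** (1999), 323–345.
20. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431–446.
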